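# On Averaging Before the Logarithm: Large-Batch Policy Gradient Ascends the Tail Index in Scale-Invariant Unstable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unstable reinforcement learning, logarithmic mapping can be applied to each trajectory cost or to the batch average. We ask what each choice optimizes when growth is random and the expected cost may be infinite. We study scale-invariant, uniformly mixing systems with REINFORCE gradients, a large batch size $b$, and a horizon $T\gg\log b$.

When the total cost has tail index $\alpha\in(0,1)$, the gradient of the logarithm of the batch average is $-\log b\,(\nabla\log\alpha+o_P(1))$. For tabular or finely interpolated policies with a small exploration floor, this update and gradient normalization both become nearly optimal from every initial policy, with probability one. They optimize the expected cost if it can be made finite, otherwise the tail index, and the growth rate if no policy is stable. The per-trajectory logarithm can instead select a tail index near zero on a problem with small optimal cost. Our thresholds on $b$ and $T/\log b$ are not explicit.

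## ORGANIZATION OF THE PAPER

- Section A derives the model from LQR with multiplicative noise and defines three levels of stability.
- Section B compares the two placements of the logarithm and discusses earlier work.
- Section C identifies the direction of the update at each level of stability.
- Section D gives the convergence theorems.
- Section E contains the remaining proofs.

## A EXAMPLE AND STABILITY DEFINITIONS

Consider $x_{t+1}=A_tx_t+B_tu_t$ in $\mathbb R^n$ with $\|x_0\|=1$ and stage cost $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q,R\succ0$. Let $(A_t)$ and $(B_t)$ be independent i.i.d. Gaussian sequences, where the entries of $A_t$ have nonsingular covariance. Put
$$s_t=x_t/\|x_t\|,\qquad u_t=\|x_t\|a_t,\qquad g_t=2\log\|A_ts_t+B_ta_t\|,$$
and restrict $a_t$ to a closed ball centered at zero. The law of $(s_{t+1},g_t)$ then depends only on $(s_t,a_t)$.

We take this structure as the general model. States and actions lie in compact metric spaces $\mathcal S$ and $\mathcal A$, and $s_0\sim m_0$. Given $(s_t,a_t)$, the environment draws $s_{t+1}$ and a log-growth $g_t\in\mathbb R$. The costs are
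$$X_t=\sum_{i<t}g_i,\qquad y_t=c(s_t,a_t)e^{X_t},\qquad v_T=\sum_{t=0}^Ty_t .$$

**Assumption A.1.** The function $c$ is positive and continuous. There is a probability measure $m$ of full support on $\mathcal S$ such that, for $p$ in an open interval containing $[0,1]$,
$$\mathbb E[e^{pg_t}f(s_{t+1})\mid s_t=s,a_t=a]=\int k_p(s,a,s')f(s')\,m(ds').$$
Here $k_p>0$, the map $p\mapsto k_p$ is smooth into $C(\mathcal S\times\mathcal A\times\mathcal S)$, and $\partial_p^2\log k_p>0$.

The LQR example satisfies this assumption. Its $k_p$ is a constant multiple of $\int_0^\infty z^{2p+n-1}\varphi_{s,a}(zs')\,dz$, where $\varphi_{s,a}$ is the density of $A_ts+B_ta$.

**Assumption A.2.** The parameter set $\Theta\subset\mathbb R^d$ is compact and convex. The policy $\pi_\theta(\cdot|s)$ has a positive density with respect to a fixed finite measure on a closed set $\mathcal A_0\subset\mathcal A$. The map $\theta\mapsto\pi_\theta$ is smooth from a neighborhood of $\Theta$ into $C(\mathcal S\times\mathcal A_0)$.

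One example is a linear gain with Gaussian exploration conditioned on the action ball. Both assumptions hold throughout.

We compare against all *continuous policies*, meaning weakly continuous kernels $\pi(da|s)$. In LQR these include every deterministic linear gain whose actions stay in the ball. For such a policy define
$$\Lambda(p,\pi)=\lim_{t\to\infty}\tfrac1t\log\mathbb Ee^{pX_t},\qquad \lambda(p,\pi)=\Lambda(p,\pi)/p,$$
extending $\lambda$ to $p=0$ by continuity. Stability is measured by:

- the growth rate $\mu=\lambda(0,\pi)$;
- the tail index, capped at one, $\alpha=\sup\{p\in(0,1]:\mathbb Ev_\infty^p<\infty\}$, with $\sup\emptyset=0$;
- the expected cost $V=\mathbb Ev_\infty\in(0,\infty]$.

We combine them into the potential
$$W=\max(\mu,0)-\alpha-1/V .$$

| Level of stability | Value of $W$ | Range |
|---|---|---|
| $\mu\ge0$ | $\mu$ | $[0,\infty)$ |
| $\mu<0$ and $V=\infty$ | $-\alpha$ | $[-1,0)$ |
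| $V<\infty$ | $-1-1/V$ | $(-\infty,-1)$ |

The table follows from Lemma E.1. Let $W^*$ be the infimum of $W$ over continuous policies. If $W(\pi)\le W^*+\varepsilon$, then $\max(\mu,0)$, $\alpha$ and $1/V$ are each within $\varepsilon$ of their best values.

## B COMPARING THE TWO PLACEMENTS OF THE LOGARITHM

*On the Fast Convergence of Unstable Reinforcement Learning Problems* (cited as FC; see also Zhang et al., 2022) minimizes the per-trajectory loss $\frac1b\sum_j\log v_T^j$. Its Appendix B reports similar experimental results for the *pooled* loss $\log(\frac1b\sum_jv_T^j)$, and also compares with gradient normalization. Its stochastic theory assumes small noise. Without that assumption, the per-trajectory loss can prefer a very poor policy, whatever the batch size.

Take one state, two actions and $c\equiv1$. Under action 0, $e^g$ is $1/2$ or $3/5$ with equal probability. Under action 1, it is $e^H$ with probability $H^{-3}$ and $1/4$ otherwise. Let $\theta\in[\delta/2,1-\delta/2]$ be the probability of action 1, where $0<\delta\le e^{-H}$.

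**Proposition B.1.** *For large $H$, $\min_\theta V\le3$. However, for every $T\ge1$, every minimizer of $\mathbb E\log v_T$ has $\alpha\le\log(2H^3)/H$, and hence infinite expected cost.*

*Proof.* At $\theta=\delta/2$ we have $\mathbb Ee^g\le0.55+H^{-3}\le2/3$, so $V\le3$.

For $\theta\le1/2$, the bound $v_T\ge1+e^{g_0}$ gives $\mathbb E\log v_T\ge\frac12\log\frac{15}8>0.314$.

At $\theta=1-\delta/2$, we have $\mathbb Eg\to\log\frac14$ and $\operatorname{Var}g\to0$ as $H\to\infty$. Let $X^*=\sup_t(X_t-t\log0.26)$. Kingman (1962) bounds the expected maximum of a random walk with negative drift by its step variance divided by twice the absolute drift. Thus $\mathbb EX^*\to0$. Since $v_T\le e^{X^*}/0.74$, we get $\mathbb E\log v_T\le0.302+o(1)$.

Every minimizer therefore has $\theta>1/2$. Then $\mathbb Ee^{pg}\ge e^{pH}/(2H^3)$, which exceeds one for $p>\log(2H^3)/H$. □

We now turn to the pooled loss. From $b$ independent trajectories, form
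$$Y_t^j=\sum_{i\le t}\nabla\log\pi_\theta(a_i^j|s_i^j),\qquad \widehat V=\frac1b\sum_{j=1}^b\sum_{t=0}^Ty_t^j,\qquad \widehat{\nabla V}=\frac1b\sum_{j=1}^b\sum_{t=0}^Ty_t^jY_t^j,$$
and set
$$G=\widehat{\nabla V}/\widehat V .$$
This is the on-policy gradient of the logarithm of the usual importance-weighted batch cost. The normalized REINFORCE gradient is $G/\|G\|$, so one analysis covers both methods.

Gravell et al. (2019) prove global convergence of policy gradient under multiplicative noise, starting from a mean-square stabilizing gain. Beyond the uncertainty threshold of Athans et al. (1977), no such gain exists. Ranade & Sahai (2019) determine which moments can be stabilized in a known scalar system. Pan et al. (2026) learn a scalar gain by optimizing the growth rate from a stabilizing start, and obtain sample complexity bounds. Perdomo et al. (2021) remove the stabilizing start for deterministic systems by annealing a discount factor. Our convergence theorem needs no stabilizing start, discount schedule or chosen moment, and it holds in any dimension.

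Analyses of normalized SGD under heavy tails (Hübler et al., 2024; Liu & Zhou, 2024) rely on a noise moment of order above one. Here even the mean cost can grow exponentially in $T$. Tajwar et al. (2026) show that dividing by the batch mean changes the objective when rewards are binary.

The probabilistic ingredients are classical. Power tails from random products go back to Kesten (1973). Domination of sums of random exponentials by extreme terms is studied by Derrida (1981) and Ben Arous et al. (2005), and the exponential tilting of extreme paths by Asmussen (1982). Our contribution is to identify the gradient field that these effects produce, including at the boundaries between levels of stability, and to show where it leads.

## C THE POOLED GRADIENT UNDER DIFFERENT INSTABILITIES

Write $\theta$ for $\pi_\theta$, and define
$$D(\theta)=\begin{cases}\nabla_\theta\lambda(p,\theta)\big|_{p=\alpha(\theta)},&V(\theta)=\infty,\\ \nabla\log V(\theta),&V(\theta)<\infty.\end{cases}$$
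By Lemma E.2, $D$ is a positive multiple of the gradient of $W$ at each level of stability.

**Theorem C.1.** *Let $b\to\infty$ and $T/\log b\to\infty$, and compute $G$ at parameters $\theta_b\to\theta$ in $\Theta$.*

*(i) There are random scalars $\sigma>0$ such that $G/\sigma\to D(\theta)$ in probability, $\mathbb EG/\mathbb E\sigma\to D(\theta)$, and $\liminf\mathbb E\sigma>0$.*

*(ii) If $\theta_b=\theta$ and $0<\alpha(\theta)<1$, then*
$$\frac1{\log b}\,\frac{\widehat{\nabla V}}{\widehat V}=-\nabla\log\alpha(\theta)+O_P\big((\log b)^{-1/4}\big).$$

In part (ii), $V$ is infinite and has no gradient. A single batch nevertheless gives a consistent estimate of the gradient of the log tail index. The horizon condition matters: for fixed $T$, the law of large numbers gives $G\to\nabla\log\mathbb Ev_T$.

## D CONVERGENCE FROM ARBITRARY INITIAL POLICIES

Consider
$$\theta_{l+1}=\operatorname{Proj}_\Theta(\theta_l-\eta_lU_l),\qquad \sum_l\eta_l=\infty,\qquad\sum_l\eta_l^2<\infty, \tag{1}$$
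with deterministic $\eta_l>0$ and a fresh batch at each step. The update is either always $U_l=G$ or always $U_l=G/\|G\|$, with $0/0=0$.

### D.1 SMOOTH POLICY CLASSES

Let $\mathcal Z$ be the set of stationary points: those $\theta\in\Theta$ with $\langle D(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$.

**Theorem D.1.** *For every $\varepsilon>0$ there is $b_0$ such that, for all $b\ge b_0$, $T\ge b_0\log b$ and $\theta_0\in\Theta$, the iterates (1) satisfy, w.p.1,*
$$\liminf_l\operatorname{dist}(\theta_l,\mathcal Z)\le\varepsilon,\qquad\limsup_lW(\theta_l)\le\max_{\mathcal Z}W+\varepsilon .$$

### D.2 TABULAR AND INTERPOLATED POLICIES

Let $\mathcal A_0$ be a finite $r$-net of $\mathcal A$. Let $(\chi_i)$ be a finite continuous partition of unity on $\mathcal S$, with nonempty supports of diameter at most $r$. Set
$$\pi_\theta(a|s)=\sum_i\chi_i(s)\theta_{ia}, \tag{2}$$
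where each row of $\theta$ is a probability vector with entries at least $\delta/|\mathcal A_0|$, and $0<\delta<1$. We identify the affine hull of this parameter set with $\mathbb R^d$.

Let $\omega(r)$ be the largest change in $c$, $k_p$ or $\partial_pk_p$, for $p\in[0,1]$, when $s$ and $a$ each move by at most $r$. It tends to zero with $r$. On finite spaces with $r$ small, it is zero and (2) is the tabular class.

**Theorem D.2.** *For the class (2), every $\theta\in\mathcal Z$ satisfies $W(\theta)\le W^*+C(\omega(r)+\delta)$, where $C$ depends only on the environment. Hence, under the conditions of Theorem D.1, w.p.1,*
$$\limsup_lW(\theta_l)\le W^*+C(\omega(r)+\delta)+\varepsilon .$$

This applies to the LQR example in every dimension, whether or not it is mean-square stabilizable. In the example of Proposition B.1, it shows that both updates eventually keep $V\le3$, provided $\delta$ is small enough and $b$ and $T/\log b$ are large enough for the given $H$.

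These results identify what the updates optimize, but do not establish efficiency. The error bound in Theorem C.1 decays only as a power of $\log b$, and the size of (2) grows exponentially with dimension. For linear gains we prove only Theorems C.1 and D.1. Gradients obtained by differentiating through the simulator are not covered.

## E PROOFS OF THE THEORETICAL RESULTS

Write $N=\log b$. Constants $C$ may change between lines and do not depend on $b$, $T$, $p$ or $\theta$ unless stated otherwise. The symbol $\asymp$ means equality up to such constants. Likewise, $\mathcal E$ denotes a nonnegative random variable with $\mathbb E\mathcal E\le C$, which may change between lines. Primes on $\Lambda$ denote derivatives in $p$.

Define the operator
$$P_{p,\pi}f(s)=\iint k_p(s,a,s')f(s')\,m(ds')\,\pi(da|s).$$
Its kernel is positive and continuous. By the Krein–Rutman theorem, its spectral radius is an algebraically simple eigenvalue, and the rest of its spectrum lies in a smaller disc. The eigenfunction $h$ is positive, and the eigenmeasure $\nu$ is positive with full support. Normalize $m(h)=\nu(h)=1$. Because the eigenvalue is simple and isolated, these objects are smooth in $p$, and jointly smooth in $(p,\theta)$ for $\pi=\pi_\theta$.

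**Lemma E.1.** *Uniformly over continuous policies, $t\ge0$, and $p$ in a neighborhood of $[0,1]$,*
$$h\asymp1,\qquad P_{p,\pi}^t1\asymp e^{t\Lambda(p,\pi)},\qquad \Lambda''\ge2\gamma,\qquad\partial_p\lambda\ge\gamma$$
*for some $\gamma>0$. The index $\alpha$ is the zero of $\lambda$ in $[0,1]$ if one exists. Otherwise it is $0$ when $\lambda>0$ and $1$ when $\lambda<0$. Finally, $V\asymp\sum_te^{t\Lambda(1,\pi)}$.*

*Proof.* The kernel is bounded above and away from zero, so the eigenvalue and $h$ are too. Comparing $1$ with $h$ and using $\mathbb Ee^{pX_t}=m_0(P_{p,\pi}^t1)$ identifies the eigenvalue as $e^\Lambda$ and gives the second estimate.

Choose $\gamma$ so that $k_pe^{-\gamma p^2}$ is log-convex in $p$. Products and integrals preserve log-convexity, so $\Lambda-\gamma p^2$ is convex. Since $\Lambda(0)=0$, we get $\partial_p\lambda=\int_0^1z\Lambda''(zp)\,dz\ge\gamma$.

The remaining claims follow from $V=\sum_t\mathbb Ey_t$ and, for $0<p\le1$,
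$$\sup_t\mathbb Ey_t^p\le\mathbb Ev_\infty^p\le\sum_t\mathbb Ey_t^p .\qquad\square$$

In particular, $\alpha$ is continuous on $\Theta$. Cover $\Theta$ by the closed sets
$$\Theta_1=\{\mu\ge0\},\qquad\Theta_2=\{\mu\le0\le\Lambda(1,\cdot)\},\qquad\Theta_3=\{\Lambda(1,\cdot)\le0\}.$$

**Lemma E.2.** *On $\Theta_i$, $W$ agrees with a function $W_i$ that is smooth near $\Theta_i$, and $\nabla W_i$ is a positive multiple of $D$. Consequently $W$ is Lipschitz, $\bar D=D/\|D\|$ is continuous on the relatively open set $\{D\neq0\}$, and $\mathcal Z$ is compact and nonempty.*

*Proof.* Take $W_1=\mu$. Take $W_2$ to be minus the root of $\lambda(\cdot,\theta)$. By the implicit function theorem, $\nabla W_2=\nabla_\theta\lambda/\partial_p\lambda$.

Take $W_3=-1-1/V$. With $c_\pi(s)=\int c(s,a)\pi(da|s)$, we have $V=m_0((I-P_{1,\theta})^{-1}c_\theta)$, which is smooth where it is finite. Near a point with $\Lambda(1,\theta)=0$, separating the leading eigenvalue gives
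$$\frac1V=\frac{1-e^{\Lambda(1,\theta)}}{m_0(h)\nu(c_\theta)+(1-e^{\Lambda(1,\theta)})\varrho(\theta)}\quad\text{on }\Theta_3,$$
with $\varrho$ smooth. The right side extends smoothly. Where $\Lambda(1,\theta)=0$, its gradient is a negative multiple of $\nabla\Lambda(1,\theta)=D(\theta)$.

Continuity of $W$ and $\bar D$ follows by pasting over the three closed sets. Along any segment, the Dini derivatives of $W$ are bounded by those of the $W_i$, so $W$ is Lipschitz. Non-stationarity is an open condition and gives a feasible direction that decreases $W$. Thus $\mathcal Z$ is closed and contains the minimizers of $W$. □

The next two lemmas bound the total batch cost from above and below. Put
$$S=b\widehat V,\qquad w_{jt}=y_t^j/S,\qquad\tau=\sum_{j,t}w_{jt}(t+1)\in[1,T+1].$$
The weights sum to one, and $G=\sum w_{jt}Y_t^j$.

**Lemma E.3.** *For $p\in(0,1]$ and deterministic $\xi$ with $\|\xi\|\le1/C$,*
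$$\langle\xi,G\rangle+p\log S\le N+\tau\big(\Lambda(p,\theta+\xi)+C\|\xi\|^2\big)+4p\sqrt\tau+\mathcal E .$$

*Proof.* Along each trajectory define
$$Z_t=e^{pX_t-(t+1)\Lambda(p,\theta+\xi)}\prod_{i\le t}\frac{\pi_{\theta+\xi}(a_i|s_i)}{\pi_\theta(a_i|s_i)} .$$
Let $h$ be the eigenfunction at $(p,\theta+\xi)$, and put $\tilde h(s,a)=\int k_p(s,a,\cdot)h\,dm\asymp1$. The eigenvalue equation shows that $Z_t\tilde h(s_t,a_t)$ is a nonnegative martingale under $\pi_\theta$, with mean $m_0(h)$.

Apply the maximal inequality for nonnegative martingales with a union bound over $j$, and separately apply Markov's inequality. Integrating the resulting tails gives
$$\log\max_{j,t}Z_t^j\le N+\mathcal E,\qquad\log\sum_{j,t}\frac{Z_t^j}{(t+1)^2}\le N+\mathcal E .$$

Let $\mathcal H=-\sum w_{jt}\log w_{jt}$. The first bound, and Jensen's inequality applied to the second, give
$$\sum w_{jt}\log Z_t^j\le N+\mathcal E,\qquad\sum w_{jt}\log Z_t^j+\mathcal H\le N+2\log\tau+\mathcal E .$$
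Combine these with coefficients $1-p$ and $p$:
$$\sum w_{jt}\log Z_t^j+p\mathcal H\le N+4p\sqrt\tau+\mathcal E. \tag{3}$$

Taylor expansion of $\log\pi_{\theta+\xi}$ and boundedness of $c$ give
$$\log Z_t\ge\langle\xi,Y_t\rangle+p\log y_t-(t+1)\big(\Lambda(p,\theta+\xi)+C\|\xi\|^2\big)-C .$$
Substitute this into (3). The entropy cancels because $\sum w_{jt}\log y_t^j=\log S-\mathcal H$. □

**Lemma E.4.** *Suppose $\alpha(\theta)<1$, $N\ge C$ and $T\ge CN$. There is a deterministic $p_0\in(0,1]$ with $p_0\asymp\sqrt{N/T}$ such that $p=\max(\alpha(\theta),p_0)$ satisfies $\Lambda(p,\theta)\ge0$ and*
$$p\log S\ge N+T\Lambda(p,\theta)-\sqrt N\,\mathcal E .$$

*Proof.* We use Cramér's change of measure and suppress $\theta$. The function
$$J(p)=p\Lambda'(p)-\Lambda(p)=\int_0^pz\Lambda''(z)\,dz$$
is increasing and satisfies $J(p)\asymp p^2$ on $[0,1]$.

For $p\in[0,1]$ and $t\ge1$, tilt the trajectory law by $e^{pX_t}$. For $|z|\le1/C$, Lemma E.1 gives
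$$\widetilde{\mathbb E}\,e^{z(X_t-t\Lambda'(p))}\le Ce^{Ctz^2}.$$
Taking $z=\pm1/(C\sqrt t)$ yields
$$\widetilde{\mathbb E}\,(X_t-t\Lambda'(p))^2\le Ct. \tag{4}$$
Thus the event $|X_t-t\Lambda'(p)|\le C\sqrt t$ has tilted probability at least $1/2$. Its original probability is at least $\exp(-tJ(p)-Cp\sqrt t-C)$.

Set $N'=N-C_1\sqrt N$. If $tJ(p)\le N'$, then $p\sqrt t\le C\sqrt N$, with $C$ independent of $C_1$. For $C_1$ large, the probability above is therefore at least $e^{\sqrt N}/b$. If also $t\le T$, then except with probability $\exp(-e^{\sqrt N})$ some trajectory realizes the event, and
$$p\log S\ge tJ(p)+t\Lambda(p)-C\sqrt N. \tag{5}$$

Define $p_0$ by $TJ(p_0)=N'$. Take $p=\max(\alpha,p_0)$ and $t=\lfloor N'/J(p)\rfloor\in[1,T]$. Since $p\ge\alpha$ and $\alpha<1$, we have $\Lambda(p)\ge0$. Either $p=p_0$ and $t=T$, or $p=\alpha$ and $\Lambda(p)=0$. In both cases (5) implies
$$\Delta:=(N+T\Lambda(p)-p\log S)_+\le C\sqrt N .$$

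It remains to control the exceptional event. If $\Lambda(p)=0$, then always $\Delta\le N+C$. If $p=p_0$, the bounds $S\ge y_T^1$ and $\Lambda(p)\le p\mu+Cp^2$ give $\Delta\le CN+p|X_T^1-T\mu|$. Using (4) with no tilt, we obtain $\mathbb E\Delta^2\le CN^2$ in both cases. Cauchy–Schwarz on the exceptional event gives $\mathbb E\Delta\le C\sqrt N$. □

**Theorem C.1 (Restated).** *As $b\to\infty$, $T/N\to\infty$ and $\theta_b\to\theta$, there are $\sigma>0$ with $G/\sigma\to D(\theta)$ in probability, $\mathbb EG/\mathbb E\sigma\to D(\theta)$ and $\liminf\mathbb E\sigma>0$. At a fixed $\theta$ with $0<\alpha<1$, $G/N=-\nabla\log\alpha+O_P(N^{-1/4})$.*

*Proof.* Constants may now depend on the limit $\theta$.

*Case 1: $\Lambda(1,\theta)>0$, equivalently $\alpha(\theta)<1$.* Take $p$ from Lemma E.4 at $\theta_b$, so that $p\to\alpha(\theta)$. Write $\Lambda(p)=\Lambda(p,\theta_b)$ and $M=p^2\tau$. Since $\Lambda(p)\ge0$,
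$$\tau\Lambda(p)\le T\Lambda(p)+C. \tag{6}$$

Fix $\beta\in(0,1)$ such that eventually $(1+\beta)p\le1$. Because $\lambda$ is Lipschitz,
$$\Lambda((1+\beta)p)\le(1+\beta)\Lambda(p)+Cp^2 .$$
Apply Lemma E.3 with exponent $(1+\beta)p$ and $\xi=0$, and subtract $1+\beta$ times Lemma E.4. By (6),
$$\beta N\le CM+\sqrt N\,\mathcal E .$$
Hence $M\ge N/C$ with probability tending to one, and eventually $\mathbb EM\ge N/C$.

Next apply Lemma E.3 with exponent $p$ and $\xi$ equal to $\pm\epsilon$ times each coordinate vector, where $\epsilon=pN^{-1/4}$. Expand $\Lambda$ in $\xi$, subtract Lemma E.4, and use (6):
$$\epsilon\,\|G-\tau\nabla_\theta\Lambda(p,\theta_b)\|\le C\tau\epsilon^2+C\sqrt M+\sqrt N\,\mathcal E .$$
Multiply by $N^{1/4}$ and use $\sqrt{MN}\le M+N$:
$$\|pG-M\nabla_\theta\lambda(p,\theta_b)\|\le N^{-1/4}(CM+N\mathcal E). \tag{7}$$
Since $\nabla_\theta\lambda(p,\theta_b)\to D(\theta)$, part (i) follows with $\sigma=M/p$. For convergence in probability, divide (7) by $M$. For the means, take expectations and divide by $\mathbb EM$.

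For part (ii), eventually $p=\alpha$ and $\Lambda(p)=0$. Apply Lemma E.3 with $\xi=0$ and exponents $\alpha\pm N^{-1/4}$. Together with Lemma E.4, this gives
$$|N/\alpha-\tau\Lambda'(\alpha)|\le C\tau N^{-1/4}+N^{1/4}\big(4\sqrt\tau+\sqrt N\,\mathcal E\big).$$
Therefore $N/(\alpha\tau)=\Lambda'(\alpha)+O_P(N^{-1/4})$, where $\Lambda'(\alpha)=J(\alpha)/\alpha>0$. By (7),
$$\frac GN=\frac{\nabla_\theta\Lambda(\alpha,\theta)}{\alpha\Lambda'(\alpha)}+O_P(N^{-1/4}).$$
Differentiating $\Lambda(\alpha(\theta),\theta)=0$ identifies the main term as $-\nabla\alpha/\alpha$.

*Case 2: $\Lambda(1,\theta)=0$.* For each fixed $t$, $y_t$ has a uniformly bounded moment of some order above one. By the weak law and Lemma E.1, for fixed $t_0$ the batch mean of $\sum_{t<t_0}y_t$ lies in $[t_0/C,Ct_0]$ with probability tending to one. Here $C$ does not depend on $t_0$. Applying this at $t_0$ and $t_0^2$ shows that times below $t_0$ carry total weight at most $C/t_0$, with probability tending to one. Thus $\tau\to\infty$ in probability.

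The costs at time zero give $\log S\ge N-C$. For any fixed small $\epsilon$, Lemma E.3 with $p=1$ then gives
$$\|G-\tau\nabla\Lambda(1,\theta_b)\|\le C\tau\Big(\epsilon+\frac{|\Lambda(1,\theta_b)|}\epsilon\Big)+\frac{C\sqrt\tau+\mathcal E}\epsilon .$$
Take $\sigma=\tau$, let $b\to\infty$, and then let $\epsilon\to0$. For the means, use $\mathbb E\sqrt\tau\le\sqrt{\mathbb E\tau}$.

*Case 3: $\Lambda(1,\theta)<0$.* Since $\|Y_t\|\le C(t+1)$, the quantities $\mathbb E[y_t(1+\|Y_t\|)]$ decay geometrically, uniformly near $\theta$. Truncating in time and applying the law of large numbers gives $\widehat V\to V$ and $\widehat{\nabla V}\to\nabla V$ in $L^1$. Since $\widehat V\ge\min c$, we get $G\to\nabla\log V$ in $L^1$. Take $\sigma=1$. □

**Theorem D.1 (Restated).** *Given $\varepsilon>0$, for sufficiently large $b$ and $T/\log b$, the iterates (1) satisfy $\liminf\operatorname{dist}(\theta_l,\mathcal Z)\le\varepsilon$ and $\limsup W(\theta_l)\le\max_{\mathcal Z}W+\varepsilon$ w.p.1.*

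*Proof.* We use the ODE method (Kushner & Yin, 2003), with details because $W$ is only piecewise smooth.

Choose $\varepsilon'\in(0,\varepsilon]$ so that $W\le\max_{\mathcal Z}W+\varepsilon$ within distance $\varepsilon'$ of $\mathcal Z$. Let $\mathcal K=\{\theta:\operatorname{dist}(\theta,\mathcal Z)\ge\varepsilon'\}$. By Lemma E.2 and compactness, there is $\kappa>0$ such that every $\theta\in\mathcal K$ has some $z\in\Theta$ with
$$\langle\bar D(\theta),\theta-z\rangle\ge3\kappa\operatorname{diam}\Theta. \tag{8}$$

Let $F(\theta)$ be the mean update at $\theta$. There are $f_0>0$ and $b_0$ such that, for $b\ge b_0$ and $T\ge b_0\log b$,
$$\langle F,\bar D\rangle\ge\max\{f_0,\ (1-\kappa^2/2)\|F\|\}\quad\text{on }\mathcal K. \tag{9}$$
Otherwise a convergent sequence of counterexamples would contradict Theorem C.1(i). For the normalized update, this uses bounded convergence.

Fix such $b$ and $T$. The updates are then bounded. With $\zeta_l=U_l-F(\theta_l)$, the martingales $\sum\eta_l\zeta_l$ and $\sum\eta_l\langle\zeta_l,\theta_l\rangle$ converge w.p.1. Work on this event.

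Interpolate the iterates linearly at times $t_l=\sum_{i<l}\eta_i$. Every sequence of time shifts tending to infinity has a subsequence along which the paths converge locally uniformly to a Lipschitz path $\vartheta$, and the step functions $F(\theta_l)$ converge weakly in $L^2_{\rm loc}$ to some $f$. For $z\in\Theta$,
$$\|\theta_{l+1}-z\|^2\le\|\theta_l-z\|^2-2\eta_l\langle U_l,\theta_l-z\rangle+\eta_l^2\|U_l\|^2 .$$
Sum over a time interval, pass to the limit, and differentiate. At almost every time,
$$\langle\dot\vartheta+f,z-\vartheta\rangle\ge0\quad\text{for all }z\in\Theta. \tag{10}$$
Taking $z$ on the path just before and just after that time gives $\langle f,\dot\vartheta\rangle=-\|\dot\vartheta\|^2$.

At almost every time with $\operatorname{dist}(\vartheta,\mathcal Z)>\varepsilon'$, the vector $f$ inherits (9), by continuity of $\bar D$ and convexity of the norm. Thus $\|f\|\ge f_0$, and $f/\|f\|$ is within $\kappa$ of $\bar D$. Equations (8) and (10) give $\|\dot\vartheta\|\ge2\kappa\|f\|$. Hence
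$$\langle\bar D,\dot\vartheta\rangle\le-\frac{\|\dot\vartheta\|^2}{\|f\|}+\kappa\|\dot\vartheta\|\le-2\kappa^2f_0 .$$

Almost everywhere, $\frac d{dt}W(\vartheta)=\langle\nabla W_i,\dot\vartheta\rangle$ for some $i$ with $\vartheta\in\Theta_i$. Also, $\|\nabla W_i\|$ is bounded away from zero on $\mathcal K\cap\Theta_i$. So $W$ decreases at a fixed positive rate outside the $\varepsilon'$-neighborhood of $\mathcal Z$.

There is therefore a time $t_*$, common to all limit paths, by which each has visited that neighborhood. From then on, $W(\vartheta)\le\max_{\mathcal Z}W+\varepsilon$. The visit proves the first claim. For the second, take the shifts $t_l-t_*$ along a subsequence attaining $\limsup W(\theta_l)$. □

**Theorem D.2 (Restated).** *For the class (2), every $\theta\in\mathcal Z$ and every continuous policy $\pi$ satisfy $W(\theta)\le W(\pi)+C\epsilon$, where $\epsilon=\omega(r)+\delta$.*

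*Proof.* Here constants depend only on the environment. The argument uses policy improvement (Howard & Matheson, 1972) and its connection with stationarity (Bhandari & Russo, 2019).

In each case below we find a function $q$, with $|q|\le C$ and modulus of continuity $C\omega(r)$ at scale $r$, such that
$$\langle D(\theta),\theta'-\theta\rangle=\int\sum_a(\pi_{\theta'}-\pi_\theta)(a|s)\,q(s,a)\,\nu'(ds) \tag{11}$$
for a positive measure $\nu'$ of full support.

Let $q_i(a)$ be the average of $q(\cdot,a)$ weighted by $\chi_i\nu'$. Varying only row $i$, stationarity gives
$$\sum_a\theta_{ia}q_i(a)\le\min_{a\in\mathcal A_0}q_i(a)+C\delta .$$
On the support of $\chi_i$, $q_i(a)$ is within $C\omega(r)$ of $q(s,a)$. Summing against $\chi_i(s)$ and using the net property gives
$$\sum_a\pi_\theta(a|s)q(s,a)\le\min_{a\in\mathcal A}q(s,a)+C\epsilon\quad\text{for every }s. \tag{12}$$

*Case 1: $V(\theta)=\infty$.* Let $h$ be the eigenfunction at $(p,\theta)$. For $p\in(0,1]$, put
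$$q_p=\frac1p\Big(\int k_ph\,dm-1\Big)=\int\frac{k_p-k_0}p\,dm+\int k_p\frac{h-1}p\,dm .$$
Since $\|P_{p,\theta}-P_{0,\theta}\|\le Cp$, we have $|e^\Lambda-1|\le Cp$ and $\|h-P_{0,\theta}h\|_\infty\le Cp$. The operator $P_{0,\theta}$ contracts oscillation by the factor $1-\min k_0$. As $m(h)=1$, it follows that $\|h-1\|_\infty\le Cp$. Thus $q_p$ has the required bounds. It extends continuously to $p=0$.

The derivative formula $\nabla e^\Lambda=\nu((\nabla P)h)$ gives (11) with $q=q_p$ and $\nu'=e^{-\Lambda}\nu$ at $p=\alpha(\theta)$, including $p=0$ by continuity. If $p>0$, then (12) gives
$$P_{p,\pi}h\ge\big(e^{\Lambda(p,\theta)}-Cp\epsilon\big)h .$$
Integrating against the eigenmeasure of $P_{p,\pi}$ yields
$$\lambda(p,\pi)\ge\lambda(p,\theta)-C\epsilon=\max(\mu(\theta),0)-C\epsilon. \tag{13}$$
If $\alpha(\theta)=0$, then (12) holds for $q_p$ with an additional error $o(1)$ as $p\downarrow0$. The same argument and a limit give (13) at $p=0$.

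By (13) and Lemma E.1,
$$\max(\mu(\pi),0)\ge\max(\mu(\theta),0)-C\epsilon,\qquad\alpha(\pi)\le\alpha(\theta)+C\epsilon,\qquad\Lambda(1,\pi)\ge-C\epsilon .$$
The last inequality gives $1/V(\pi)\le C\epsilon$. Together these prove the claim.

*Case 2: $V(\theta)<\infty$.* Let $\psi=(I-P_{1,\theta})^{-1}c_\theta$, so that $\psi\asymp V(\theta)$ by Lemma E.1. Differentiating $V=m_0(\psi)$ gives (11) with
$$q=\frac{c+\int k_1\psi\,dm}{V(\theta)},\qquad\nu'=m_0\sum_{t\ge0}P_{1,\theta}^t .$$
This $q$ has the required bounds, so (12) implies
$$(I-P_{1,\pi})\psi\le c_\pi+C\epsilon V(\theta).$$
If $V(\pi)<\infty$, apply the positive functional $m_0(I-P_{1,\pi})^{-1}$ to obtain
$$V(\theta)\le V(\pi)+C\epsilon V(\theta)V(\pi).$$
Thus $1/V(\pi)\le1/V(\theta)+C\epsilon$, which also holds when $V(\pi)=\infty$. Therefore
$$W(\pi)\ge-1-1/V(\pi)\ge W(\theta)-C\epsilon .\qquad\square$$
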